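# Inferring Independent Cascade Models With Few Distinct Queries: The Worst-Case Cost in Repetitions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The edge probabilities of an independent cascade model can be inferred by seeding sets of nodes and observing one step of diffusion. Such an experiment has two costs: the number $t$ of distinct seed sets and the total number of queries, including repetitions. We determine the worst-case trade-off between them, including the leading constant in the exponent. Suppose that the probabilities lie in a fixed interval $[a,b]\subset(0,1)$, that the degree bounds $\Delta$ (in) and $D$ (out) are large and polynomially related, and that up to $m\ge(\Delta D)^4$ edges are allowed. For fixed $\eta>0$ and $t\ge(1+\eta)\Delta$, the number of queries needed to reach a small relative error $\epsilon$ with failure probability $\delta\le 1/2$ is, up to constant factors,

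$$\frac{\Delta}{\epsilon^2}\ln\frac m\delta\cdot\Big(\frac1{1-b}\Big)^{(1\pm\eta)\,\gamma\sqrt{\Delta\ln D/t}},\qquad \gamma=2.485\ldots$$

The lower bound applies to all adaptive algorithms. It shows that the guarantee stated by Adiga et al. (CIKM 2018) cannot be met by any algorithm that stays within a constant factor of their number of seed sets.

## CCS CONCEPTS

• **Theory of computation** → *Query learning*

## KEYWORDS

Independent cascade model; Active inference; Lower bounds; Experimental design

## 1 INTRODUCTION

**Background and Motivation.** Adiga et al. [1] introduced an active query framework for the independent cascade (IC) model. The network is known and its edge probabilities are not. A query specifies a *configuration*, that is, a set of initially infected nodes. The response is the state of the network one step later.

Their algorithm computes a *fan-out edge coloring* with $\tau$ colors, builds one configuration per color, and repeats each configuration many times. For probabilities bounded away from zero, Theorem 3.2 of [1] states that $O(\tau\epsilon^{-2}\log(m/\delta))$ queries then estimate all $m$ probabilities to relative error $\epsilon$, with failure probability $\delta$. If indegrees and outdegrees are at most $\Delta$, then $\tau\le3\Delta$.

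The authors observe that the cost has two sources, the number of configurations and the number of repetitions, and that their interaction is an obstacle to good bounds. This paper determines that interaction in the worst case. With few configurations, some edge $(u,v)$ is tested only while many other in-neighbors of $v$ are seeded. Then $v$ is nearly always infected, and a response says very little about the edge.

**Summary of Results.** We assume that probabilities lie in a fixed interval $[a,b]\subset(0,1)$ and that $\eta\in(0,1/2)$ is fixed. Networks have indegree at most $\Delta$, outdegree at most $D$ and at most $m$ edges, where $\Delta$ is large, $\Delta^\eta\le D\le\Delta^{1/\eta}$ and $m\ge(\Delta D)^4$. Also $\epsilon\le(b-a)/(3b)$ and $\delta\le1/2$. For a budget of $t\ge(1+\eta)\Delta$ configurations, let

$$B=\frac{\Delta}{\epsilon^2}\ln\frac m\delta,\qquad \lambda=\frac1{1-b},\qquad \sigma=\sqrt{\frac{\Delta\ln D}{\kappa t}},\tag{1}$$

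where $\kappa=\max_{0<y\le1}y(y-1-\ln y)=0.1619\ldots$ The constant in the abstract is $\gamma=\kappa^{-1/2}$.

(1) We construct a network on which every algorithm with $t$ configurations needs $\Omega(B\lambda^{(1-\eta)\sigma})$ queries in expectation (Theorem 3.4). The algorithm may choose its configurations adaptively and use any estimator and stopping rule.

(2) We give a nonadaptive algorithm that uses at most $t$ configurations and $O(B\lambda^{(1+\eta)\sigma})$ queries on every such network (Theorem 4.3).

(3) Consequently, the optimal worst-case number of queries is $\Theta(B)$, and it is attainable exactly when $t=\Omega(\Delta\log\Delta)$. For $D=\Delta$ and $t=C\Delta$ with fixed $C>1$, the cost rises by the factor $\lambda^{(\gamma+o(1))\sqrt{(\ln\Delta)/C}}$. This exceeds every power of $\log\Delta$ and is smaller than every positive power of $\Delta$.

(4) Theorem 3.2 of [1] is incorrect as stated; Section 2 gives a six-node counterexample. The network in result (1) has $\tau\le\Delta$. Hence no change of coloring, estimator or stopping rule can restore the stated guarantee with $O(\tau)$ configurations.

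**Related Work.** A fan-out coloring partitions the edges into directed star forests, a notion studied by Algor and Alon [2] and Guiduli [8].

The closest earlier work is that of Alon, Bar-Noy, Linial and Peleg [4] on radio networks. In our terms, they show that $\Theta(\Delta\log\Delta)$ configurations are necessary and sufficient, in the worst case over networks of maximum degree $\Delta$, to test every edge in isolation. This does not settle the inference problem, since a probability can be recovered without isolating its edge. Indeed, our algorithm works with only $(1+\eta)\Delta$ configurations. We follow [3, 4] in using random bipartite networks, a correlation inequality and the local lemma.

Netrapalli and Sanghavi [13] and Park and Honorio [14] prove lower bounds for recovering a network from observed cascades. Zhang et al. [15] estimate edge probabilities from independent random seed sets. Amin et al. [6] use chosen seed sets to learn network structure. These papers count cascades without limiting the number of distinct seed sets. We know of no earlier trade-off between the two quantities.

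Our statistical argument uses change of measure, as in lower bounds for bandit problems (see e.g., [9]). Our algorithm borrows successive cancellation from erasure codes [10] and the chaining of blocks from spatially coupled codes [7].

**Organization.** Section 2 defines the problem. Section 3 proves the lower bound, and Section 4 presents the algorithm. Section 5 lists open questions.

## 2 MODEL DESCRIPTION AND PROBLEM FORMULATION

A network $G(V,E)$ is a directed graph without loops or parallel edges. We write $N(v)$ for the set of in-neighbors of $v$, and $N[v]=N(v)\cup\{v\}$. Each edge has an unknown probability in $[a,b]$, where $0<a<b<1$ are known constants.

**Active query model.** A configuration is a set $S\subseteq V$. When $S$ is queried, each $v\notin S$ independently remains in state 0 with probability
$$\prod_{u\in S\cap N(v)}(1-p_{(u,v)}),$$
and otherwise changes to state 1. All states are observed, and each query uses fresh randomness.

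An algorithm may be randomized and adaptive. It is **$t$-limited** if every run uses at most $t$ distinct configurations. It is **$(\epsilon,\delta)$-correct** if, for every $p\in[a,b]^E$, with probability at least $1-\delta$ its estimates satisfy $|\hat p_e-p_e|\le\epsilon p_e$ for all $e$. Its **cost** is the supremum over $p$ of its expected number of queries.

**Problem 2.1 (LimitedInferIC).** *Given $G$, $t$, $\epsilon$ and $\delta$, find a $t$-limited, $(\epsilon,\delta)$-correct algorithm of minimum cost.*

**Fan-out coloring does not isolate edges.** In a fan-out coloring, if $(u,v)$ has color $i$, then no other edge entering or leaving $v$ has color $i$. Configuration $i$ of [1] consists of the tails of the edges of color $i$. The analysis in [1] assumes that $u$ is then the only seeded in-neighbor of $v$. However, another in-neighbor may be seeded because of an edge to a different node.

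For example, take three source nodes, and give each pair of them its own common out-neighbor. Here $\tau=2$. In any fan-out coloring with two colors, two of the sources lie in a common configuration $i$. Their common out-neighbor has an incoming edge of color $i$. If all probabilities are $1/2$, the samples used to estimate that edge have mean $3/4$.

**Parameters.** Fix $\eta\in(0,1/2)$. Our theorems assume that $\Delta\ge\Delta_0(a,b,\eta)$ and

$$\Delta^\eta\le D\le\Delta^{1/\eta},\quad t\ge(1+\eta)\Delta,\quad m\ge(\Delta D)^4,\quad 0<\epsilon\le\frac{b-a}{3b},\quad 0<\delta\le\frac12.\tag{2}$$

Let $I(y)=y-1-\ln y$, which is decreasing on $(0,1]$. The function $yI(y)$ attains its maximum $\kappa$ at the root $y_0=0.2031\ldots$ of $\ln y=2y-2$. Put $I_0=I(y_0)=1-y_0$ and $L=\lceil\ln D\rceil$.

Implicit constants depend only on $a,b,\eta$. In the proofs, $o(\cdot)$ and $\omega(\cdot)$ refer to $\sigma\to\infty$, uniformly over (2). For large $\sigma$ we have
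$$L=\Theta(\log\Delta),\qquad \sigma\le3\sqrt L,\qquad t\le\Delta\ln D.$$
In particular, $\Delta$ and $D$ tend to infinity with $\sigma$. Bounded values of $\sigma$ are treated separately.

**Probabilistic tools.** We use the following standard facts (see [5, 11]).

- *Chernoff bounds.* Let $X$ be a sum of independent 0–1 variables, with mean $\mu$. Then $\Pr[X\le\mu/2]\le e^{-\mu/8}$, and $\Pr[|X-\mu|\ge x\mu]\le2e^{-x^2\mu/3}$ for $0<x\le1$. For $x\ge\mu$, we have $\Pr[X\ge x]\le e^{-xI(\mu/x)}\le(e\mu/x)^x$.
- *Harris's inequality.* For increasing events of independent bits, the probability of their intersection is at least the product of their probabilities.
- *Bounded differences.* If a function of $n$ independent variables changes by at most $c$ when one variable changes, it exceeds its mean by $x$ with probability at most $e^{-2x^2/(nc^2)}$.
- *Local lemma.* Suppose each of finitely many events has probability at most $q$ and is mutually independent of all but $z$ others. If $eq(z+1)\le1$, then with positive probability none occurs.

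## 3 A LOWER BOUND FOR THE IC MODEL

### 3.1 Overview

Suppose configurations $S_1,\dots,S_t$ are queried $x_1,\dots,x_t$ times. Define the **exposure** of an edge $e=(u,v)$ by
$$X_e=\sum_{i:\,u\in S_i}x_i(1-b)^{|S_i\cap N(v)|}.$$
A network is **$(t,\phi)$-hard** if, for all $S_1,\dots,S_t$ and all $x_i\ge0$, some edge has $X_e\le\phi\sum_ix_i$.

We first construct a hard network. We then show that on many disjoint copies of it, even an adaptive algorithm needs many queries.

### 3.2 Construction of a Hard Network

The constant $\kappa$ comes from the following estimate.

**Lemma 3.1.** *Let $s$ be a large integer, $0<\pi\le1/s$, and $z\ge s^2$ an integer. Put $\mu=z\pi$, $\theta=\max(s,\mu/2)$ and $c=-\ln\Pr[\mathrm{Bin}(z,\pi)\ge\theta]$. Then $\mu c\le\kappa s^2+O(s\log s)$.*

**Proof.** Suppose $\mu\le s$. We have $\binom zs\ge z^s(1-1/s)^s/s!\ge z^s/(4\,s!)$ and $(1-\pi)^z\ge e^{-\mu-\mu\pi}\ge e^{-\mu-1}$. So the value $s$ has probability at least $\mu^se^{-\mu-1}/(4\,s!)$. Stirling's formula gives $c\le sI(\mu/s)+O(\log s)$, and $\mu sI(\mu/s)\le\kappa s^2$.

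If $s<\mu\le2s$, then $c\le\ln2$, because a binomial variable is at least $\lfloor\mu\rfloor$ with probability at least $1/2$. If $\mu>2s$, the Chernoff bound gives $c\le2e^{-\mu/8}$, so $\mu c=O(1)$. □

**Lemma 3.2.** *Assume (2), let $\sigma$ be sufficiently large, and put $s=\lfloor(1-\eta/2)\sigma\rfloor$. There is a $(t,\phi)$-hard network with $\phi=O(s\lambda^{-s}/\Delta)$. It has indegree at most $\Delta$, outdegree at most $D$ and at most $\Delta DL^2$ edges, and every node is a source or a sink.*

**Proof.** Take $n=\Delta L^2$ *senders* and $n'=DL^2$ *receivers*. Include each edge from a sender to a receiver independently with probability $\pi=(1-1/L)/L^2$. By the Chernoff bound, the degree bounds hold with probability $1-o(1)$. They imply the bound on the number of edges.

Call a set of senders *small* if it has at most $L^6$ elements, and *large* otherwise.

*Step 1: Cheap senders.* Fix a list $F=(S_1,\dots,S_t)$ of small sets, possibly empty. A sender is *popular* if it lies in more than $L^7$ of them. There are at most $tL^6/L^7\le\Delta$ popular senders. Delete them from $S_i$ to obtain $S_i'$.

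Call $i$ *tiny* if $|S'_i|\le s^2$. Let $A_0$ be the set of senders that are not popular and lie in no $S_i'$ with $i$ tiny. Since $ts^2=O(\Delta L)$, we have $|A_0|=(1-o(1))n$.

For each $i$ that is not tiny, let $z_i=|S_i'|-1$, and define $\mu_i,\theta_i,c_i$ as in Lemma 3.1. For $u\in A_0$, put $c(u)=\sum_{i:u\in S_i}c_i$. By that lemma and (1),
$$\sum_{u\in A_0}c(u)\le\sum_{i\text{ not tiny}}(z_i+1)c_i\le(1+o(1))\frac{t\kappa s^2}{\pi}\le(1+o(1))(1-\eta/2)^2\,n\ln D.$$
Let $A_F=\{u\in A_0:c(u)\le(1-\eta/2)\ln D\}$. Markov's inequality gives $|A_F|\ge\eta n/3$. Note that $A_F$ does not depend on the random edges.

*Step 2: Masked edges.* For $u\in A_F$ and a receiver $v$, call $(u,v)$ *masked* if it is an edge and
$$|N(v)\cap(S_i'\setminus\{u\})|\ge\theta_i\quad\text{for every } i \text{ with } u\in S_i.$$
By Harris's inequality, this has probability at least $\pi e^{-c(u)}\ge\pi D^{\eta/2-1}$. We claim that the following holds with probability $1-o(1)$.

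> **(P1)** For every list $F$ of $t$ small sets and every $A'\subseteq A_F$ with $|A'|\ge\eta n/6$, more than $\Delta L^7$ masked edges leave $A'$.

Fix $F$ and $A'$. For a sender $u$ that is not popular, let $\Gamma(u)=\{u\}\cup\bigcup_{i:u\in S_i}S_i'$. Then $|\Gamma(u)|\le2L^{13}$, and $w\in\Gamma(u)$ implies $u\in\Gamma(w)$. So $\Gamma(u)$ meets $\Gamma(u')$ for at most $4L^{26}$ senders $u'$. We can therefore greedily choose at least $\eta n/(24L^{26})$ senders in $A'$ whose sets $\Gamma(u)$ are disjoint.

Whether $(u,v)$ is masked depends only on the pairs in $\Gamma(u)\times\{v\}$. These events are thus independent over the chosen senders and all receivers. The expected number that occur is at least
$$\frac{\eta n}{24L^{26}}\cdot n'\pi D^{\eta/2-1}\ge\frac{\Delta D^{\eta/2}}{L^{25}}.$$
So at most $\Delta L^7$ occur with probability at most $\exp(-\Delta D^{\eta/2}/(8L^{25}))$. There are at most $(n+1)^{tL^6}2^n=\exp(O(\Delta L^8))$ pairs $(F,A')$. A union bound proves (P1).

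*Step 3: Large sets.* The following also holds with probability $1-o(1)$.

> **(P2)** For every large set $S$, fewer than $L^4$ receivers $v$ have $|S\cap N(v)|<L^2$.

It suffices to check sets of size exactly $L^6$. For such a set, each receiver independently has $|S\cap N(v)|<L^2$ with probability at most $e^{-L^4/16}$. So (P2) fails with probability at most $n^{L^6}(n')^{L^4}e^{-L^8/16}=o(1)$.

*Step 4: Hardness.* Fix a network satisfying the degree bounds, (P1) and (P2). Consider any $S_i$ and $x_i$, and let $T=\sum_ix_i$. Removing receivers from the $S_i$ changes no exposure, so assume there are none. Form $F$ by replacing each large set with the empty set.

Define the *load* of $u\in A_F$ as the sum of $x_i\lambda^{-\theta_i}$ over the small sets $S_i$ containing $u$. We have $z_i+1\le4\theta_i/\pi$, and $\theta\lambda^{-\theta}$ is decreasing for $\theta\ge s$. Hence the total load is at most
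$$4Ts\lambda^{-s}/\pi\le8nTs\lambda^{-s}/\Delta.$$
Let $A'$ consist of the $\lceil|A_F|/2\rceil$ senders of $A_F$ with the smallest loads. Each has load at most $48Ts\lambda^{-s}/(\eta\Delta)$.

By (P2), at most $tL^6\le\Delta L^7$ edges $(u,v)$ have $u\in S_i$ and $|S_i\cap N(v)|<L^2$ for some large $S_i$. By (P1), some masked edge $e$ leaving $A'$ is not among them. For this edge,
$$X_e\le\frac{48Ts\lambda^{-s}}{\eta\Delta}+T\lambda^{-L^2}=O(Ts\lambda^{-s}/\Delta).\qquad\square$$

### 3.3 From Hard Networks to Query Bounds

For an adaptive algorithm, the poorly exposed edge depends on the responses. The next proof handles this by controlling all edges of a copy at once.

**Lemma 3.3.** *Let $H$ be a $(t,\phi)$-hard network with $h$ edges, and let $G$ consist of $M$ disjoint copies of $H$. For $\epsilon,\delta$ as in (2), every $t$-limited, $(\epsilon,\delta)$-correct algorithm for $G$ has cost at least*
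$$\frac{1}{8\beta\epsilon^2\phi}\ln\frac{M}{64h^2\delta},\qquad\text{where }\beta=\frac9{a(1-b)^2}.$$

**Proof.** Suppose the cost $Q$ is finite. Put $b'=(1-3\epsilon)b\ge a$. Choose a hypothesis $\psi=(\psi_1,\dots,\psi_M)$ with independent coordinates. Each $\psi_j$ is 0 with probability $1/2$, and is otherwise a uniformly random edge of copy $j$. The selected edges get probability $b'$, and all others get $b$.

Since $(1+\epsilon)b'<(1-\epsilon)b$, the output determines a guess $\hat\psi$ that is right with probability at least $1-\delta$ under every hypothesis.

For an edge $e=(u,v)$ of copy $j$, let $\Lambda_e$ be the likelihood ratio of the responses under $\psi_j=e$ against $\psi_j=0$. It does not depend on the other coordinates of $\psi$. Only queries $S$ with $u\in S$ and $v\notin S$ affect it.

In such a query, $v$ stays in state 0 with probability $q=(1-b)^{|S\cap N(v)|}$ if $\psi_j=0$. It does so with probability $q'=q(1-b')/(1-b)$ if $\psi_j=e$. Under $\psi_j=0$, the factor that the query contributes to $1/\Lambda_e$ has conditional expectation
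$$\frac{q^2}{q'}+\frac{(1-q)^2}{1-q'}=1+\frac{(q'-q)^2}{q'(1-q')}\le1+\beta\epsilon^2q.$$
Here we used $q'-q=3\epsilon bq/(1-b)$, $q'\ge q$ and $1-q'\ge a$.

Thus $\Lambda_e^{-1}\exp(-\beta\epsilon^2X_e)$, updated after each query, is a nonnegative supermartingale starting at 1. By the maximal inequality, it ever exceeds $8h$ with probability at most $1/(8h)$.

Fix any hypothesis with $\psi_j=0$. With probability at least $1-\frac12-\frac18-\frac18=\frac14$, all of the following hold at termination:

- the guess is right;
- at most $8Q$ queries were made;
- every edge of copy $j$ has $\Lambda_e\ge\exp(-\beta\epsilon^2X_e)/(8h)$.

In that case, hardness of $H$ gives an edge of copy $j$ with
$$\Lambda_e\ge\rho:=\exp(-8\beta\epsilon^2\phi Q)/(8h).$$

Call copy $j$ *open* if $\hat\psi_j=0$ and one of its edges has $\Lambda_e\ge\rho$. The number $Z$ of open copies is determined by the responses and the algorithm's coins. We have shown that $\mathbb E[Z\cdot\mathbf 1(\hat\psi=\psi)]\ge M/8$.

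For each open copy $j$, replace $\hat\psi_j$ by such an edge. This gives $Z$ distinct hypotheses, each with posterior probability at least $\rho/h$ times that of $\hat\psi$. Therefore
$$\delta\ge\Pr[\hat\psi\ne\psi]\ge\frac\rho h\,\mathbb E[Z\cdot\mathbf 1(\hat\psi=\psi)]\ge\frac{M\exp(-8\beta\epsilon^2\phi Q)}{64h^2}.$$
Rearranging proves the lemma. □

**Theorem 3.4.** *Assume (2) and $\Delta\ge\Delta_0$. There is a network with indegree at most $\Delta$, outdegree at most $D$ and at most $m$ edges on which every $t$-limited, $(\epsilon,\delta)$-correct algorithm has cost $\Omega(B\lambda^{(1-\eta)\sigma})$. Every node of this network is a source or a sink.*

**Proof.** If $\sigma$ is large enough, let $H$ be the network of Lemma 3.2. Then $1/\phi=\Omega(\Delta\lambda^s/s)=\Omega(\Delta\lambda^{(1-\eta)\sigma})$.

Otherwise $\sigma=O(1)$, and we let $H$ consist of $\Delta$ edges entering one node. Since $z(1-b)^z\le1/b$ for all $z\ge0$, each query adds at most $1/b$ to the total exposure. So $H$ is $(t,1/(b\Delta))$-hard, and the same bound on $1/\phi$ holds.

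In both cases $h\le\Delta DL^2$, so $128h^3\le m^{4/5}$ for large $\Delta$. Apply Lemma 3.3 with $M=\lfloor m/h\rfloor\ge m/(2h)$. The logarithm in that lemma is at least $\frac15\ln(m/\delta)$. □

**Consequence for fan-out coloring.** Giving distinct colors to the edges entering each sink is a fan-out coloring of this network, so $\tau\le\Delta$. Take $D=\Delta$ and $t=C\Delta$ for any integer constant $C\ge2$. Every correct algorithm with at most $C\tau$ configurations then exceeds the query bound of [1] by a factor $\exp(\Omega(\sqrt{\log\Delta}))$. Observing entire cascades would not help, since they end after one step.

## 4 A MATCHING ALGORITHM

### 4.1 Overview

Fix a node $v$, and write $z_u=1-p_{(u,v)}$. Repeating a configuration $S$ that omits $v$ estimates $\sum_{u\in S\cap N(v)}\ln z_u$. The number of repetitions required grows like $\lambda^{|S\cap N(v)|}$. We therefore seek one list of configurations that gives every node a stable linear system whose equations have at most about $\sigma$ terms.

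**Our approach.** Small dense systems recover most of the unknowns, using about $\Delta$ configurations. Random partitions recover almost all of the rest, and they need nearly all $t$ configurations to achieve the constant $\kappa$.

To afford both, we split the nodes into groups and let one configuration serve the second purpose for group $j$ and the first purpose for group $j+1$. Decoding makes a forward pass and then a backward pass over the groups. A few extra configurations handle the remaining edges.

### 4.2 Construction of the Configurations

Assume (2), with $\sigma$ sufficiently large. Let $G$ have indegree at most $\Delta$ and outdegree at most $D$. Set
$$g=\lceil100/\eta\rceil,\quad\alpha=1/g,\quad s=\lceil(1+\eta/2)\sigma\rceil,\quad k=\lfloor\sqrt s\rfloor,\quad d=\lceil(1+\alpha)\Delta/g\rceil,$$
$$n_1=\Big\lceil\frac dk\Big\rceil,\quad r=\lceil(1+2\alpha)k\rceil,\quad n_2=\Big\lceil\frac d{y_0s}\Big\rceil,\quad\ell=\Big\lfloor\frac{(1-5\alpha)t}{gn_2}\Big\rfloor,\quad\ell'=\lfloor\alpha y_0s\rfloor.$$
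Then
$$\ell=(1+o(1))\,\frac{1-5\alpha}{1+\alpha}\cdot\frac{y_0st}{\Delta}.\tag{3}$$

**Groups.** Fix a partition $V_1,\dots,V_g$ of $V$ with $|N[v]\cap V_j|\le d$ for all $v$ and $j$. One exists by the local lemma. In a uniformly random partition, each condition fails with probability $e^{-\Omega(\Delta)}$ and depends on $\Delta^{O(1)}$ others.

**Buckets and cells.** Within each group, make the following independent uniform choices.

- Each node chooses one of $n_1$ *buckets* and a vector in $\{0,1\}^r$. Each bucket yields $r$ *bucket sets*. The $i$th consists of the nodes of the bucket whose $i$th bit is 1.
- In each of $\ell$ *main rounds* and $\ell'$ *auxiliary rounds*, each node chooses one of $n_2$ *cells*. Thus each round partitions the group.

Since $(1+\alpha)(1+2\alpha)<(1-5\alpha)(1+\eta)$, we have $n_1r\le\ell n_2$. For $j<g$, order the main cells of group $j$ round by round. *Attach* the bucket sets of group $j+1$, in a fixed order, one to each of the first $n_1r$ cells. These cells lie in at most $s$ rounds, since $n_1r\le sn_2$.

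**The list.** The configurations are:

1. each main cell, united with its attached bucket set if it has one;
2. each bucket set of group 1;
3. each auxiliary cell;
4. at most $\alpha\Delta$ *repair sets*, constructed in Lemma 4.2.

The list has at most $(1-5\alpha)t+2\alpha\Delta+2\alpha\Delta+\alpha\Delta\le t$ entries. Entries that happen to be equal as sets are queried separately.

**The view from one node.** The following notions are relative to a node $v$. Call the elements of $N[v]$ *members*.

- A cell is **full** if it has at least $s$ members.
- A bucket is **crowded** if it contains $v$ or has more than $\alpha s$ members.
- A bucket is **sound** if it omits $v$, has at most $(1+\alpha)k$ members, and their vectors are linearly independent over $\mathbb R$.
- A cell **singles out $u$ in $W$** if it meets $W$ exactly in $\{u\}$ and has at most $s$ members.

Put $U_0=\emptyset$, and define the following for $j=1,\dots,g$ in turn. A bucket of group $j$ is **solvable** if it is sound and none of its bucket sets is attached to a cell that is full or meets $U_{j-1}$. Let $W_j$ be the set of members in group $j$ whose buckets are not solvable. Let
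$$U_j=\{u\in W_j:\ u=v\text{, or no auxiliary cell singles out }u\text{ in }W_j\}.$$
If $v\in V_j$, then $v\in U_j$. Note that $W_j$ does not depend on the auxiliary rounds of group $j$, and $U_j$ does not depend on the main rounds of group $j$.

Finally, a main cell of group $j$ is **obstructed** if it is full, meets $U_j$, or has an attached set from a crowded bucket.

**Lemma 4.1.** *For each $v$, with probability $1-\Delta^{-\omega(1)}$, every main round of every group has at most $3e^{-I_0s}n_2$ obstructed cells.*

**Proof.** We consider polylogarithmically many counts. Each is a function of $O(\Delta s)$ independent choices, with differences $O(s)$. Since $s=O(\sqrt{\log\Delta})$, each exceeds its mean by $\Delta^{2/3}$ with probability $\Delta^{-\omega(1)}$. Also $\Delta^{2/3}=o(de^{-3s})$. So all bounds below hold with the required probability.

(a) A cell has at most $y_0s$ members in expectation, so it is full with probability at most $e^{-I_0s}$. Hence each round has at most $2e^{-I_0s}n_2$ full cells.

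(b) A bucket has more than $\alpha s$ members with probability at most $(ek/(\alpha s))^{\alpha s}=e^{-\omega(s)}$. Hence each group has at most $de^{-3s}$ crowded buckets.

(c) Consider the bucket of a member $u\ne v$. It contains $v$ with probability at most $1/n_1$, and has more than $(1+\alpha)k$ members with probability $e^{-\Omega(k)}$. Given at most $(1+\alpha)k$ members, their vectors are dependent over $\mathbb F_2$ with probability at most $2^{(1+\alpha)k-r}\le2^{-\alpha k}$. Independence over $\mathbb F_2$ implies independence over $\mathbb R$.

One node's choice changes the number of members in sound buckets by at most $4k$. Hence each group has at most $d/s^3$ members in buckets that are not sound.

(d) We show by induction that $|U_j|\le de^{-2s}$. By (a) and the bound on $U_{j-1}$, at most $s(2e^{-I_0s}n_2+de^{-2s})$ cells carrying a bucket set of group $j$ are full or meet $U_{j-1}$. Each affects one bucket, and a sound bucket has at most $2k$ members. Together with (c), this gives $|W_j|\le d/s^2$.

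Now condition only on $W_j$, and suppose it obeys this bound. Each auxiliary round independently fails to single out a given $u\in W_j$ with probability at most $e^{-I_0s}+|W_j|/n_2\le1/s$. Thus
$$\mathbb E\big[|U_j|\ \big|\ W_j\big]\le1+ds^{-\ell'}=o(de^{-2s}).$$
Changing one node's cell in one round alters two cells, and each cell singles out at most one node. So bounded differences applies and completes the induction.

By (a), (b) and (d), the number of obstructed cells in a main round is at most
$$2e^{-I_0s}n_2+de^{-2s}+rde^{-3s}\le3e^{-I_0s}n_2.\qquad\square$$

Let $(u,v)$ be an edge with $u\in U_j$, where $U_j$ is taken relative to $v$. A main cell is **useful** for this edge if it singles out $u$ in $U_j$ and has no attached set from a crowded bucket. Such an edge is **deficient** if it has fewer than $\alpha\ell$ useful cells. Edges $(u,v)$ with $u\notin\bigcup_jU_j$ are not deficient.

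**Lemma 4.2.** *The random choices and at most $\alpha\Delta$ repair sets can be fixed so that every deficient edge $(u,v)$ has a repair set $S$ with $S\cap N[v]=\{u\}$.*

**Proof.** Call a node *exceptional* if a deficient edge leaves it, and put $\zeta=\eta^2/4$. Fix a node $w$ and a group $j$. Let $Y$ be the number of exceptional nodes in $P=N[w]\cap V_j$. We first show that
$$\Pr[Y\ge\Delta^{1-\zeta}]=\Delta^{-\omega(1)}.\tag{4}$$

Let $\mathcal T$ be the event that the conclusion of Lemma 4.1 holds for every out-neighbor of a node in $P$, and that no main cell contains more than $L^2$ nodes of $P$. By Lemma 4.1 and the Chernoff bound, $\Pr[\mathcal T]=1-\Delta^{-\omega(1)}$.

Fix a constant $K$. Call a $K$-tuple of distinct nodes of $P$ *separated* if no two share a main cell. On $\mathcal T$, each node shares a main cell with at most $\ell L^2=L^{O(1)}$ nodes of $P$. So if $\mathcal T$ holds and $Y\ge\Delta^{1-\zeta}$, there are at least $(\Delta^{1-\zeta}/2)^K$ separated ordered tuples of exceptional nodes.

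Fix a tuple, and condition on all choices except the main cells of its nodes. This fixes $U_j$ and the crowded buckets for every $v$. Call a main cell of group $j$ *blocked for $v$* if it is obstructed when the tuple's nodes are left out of these cells. Blocked cells are determined by the conditioning, and they remain obstructed when the tuple is added.

Unless $\mathcal T$ is already impossible, each out-neighbor of $P$ therefore has at most a fraction $3e^{-I_0s}$ of blocked cells in each round. Assume this is so.

Suppose the tuple is separated and an edge $(u,v)$ leaving it is deficient. Then $u$ chose a cell blocked for $v$ in more than $(1-\alpha)\ell$ rounds. For fixed $u$ and $v$, the latter event has probability at most
$$2^\ell(3e^{-I_0s})^{(1-\alpha)\ell}=\exp\big(-(1-o(1))(1-\alpha)I_0s\ell\big).$$
By (3), $y_0I_0=\kappa$ and $\kappa s^2t/\Delta\ge(1+\eta)\ln D$, we have
$$(1-\alpha)I_0s\ell\ge(1-o(1))(1-7\alpha)(1+\eta)\ln D.$$
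So the probability is at most $D^{-1-\eta/2}$. The event occurs for some out-neighbor $v$ of $u$ with probability at most $D^{-\eta/2}\le\Delta^{-2\zeta}$.

Under our conditioning, these events are independent across the $K$ nodes of the tuple. Markov's inequality now gives
$$\Pr[\mathcal T\text{ and }Y\ge\Delta^{1-\zeta}]\le\frac{(d\Delta^{-2\zeta})^K}{(\Delta^{1-\zeta}/2)^K}\le(2\Delta^{-\zeta})^K.$$
Since $K$ is arbitrary, (4) follows.

The event in (4) depends only on the choices of nodes within distance 3 of $w$ in the underlying undirected graph. It is thus mutually independent of all but $\Delta^{O(1)}$ other such events. By the local lemma, we can fix the choices so that every $N[w]$ contains at most $f=\lceil g\Delta^{1-\zeta}\rceil$ exceptional nodes.

Now draw $fL^2\le\alpha\Delta$ repair sets, each containing every exceptional node independently with probability $1/f$. For a deficient edge $(u,v)$, each set meets $N[v]$ exactly in $\{u\}$ with probability at least $1/(ef)$. All of them fail with probability at most $e^{-L^2/e}=\Delta^{-\omega(1)}$. Each failure event depends on $\Delta^{O(1)}$ others, so another application of the local lemma completes the proof. □

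All three applications of the local lemma can be carried out in expected polynomial time by the algorithm of Moser and Tardos [12].

### 4.3 Inference Algorithm and Results

Fix the configurations as in Lemma 4.2, and set
$$\Psi=\big(3s\,(2k)!\big)^{3g},\quad\xi=\frac{a\epsilon}{2\Psi},\quad R=\Big\lceil\frac{12\lambda^{(1+\alpha)s}}{\xi^2}\ln\frac{2m}\delta\Big\rceil,\quad R'=\Big\lceil\frac{R\Delta}t\Big\rceil.$$

A **measurement** for $v$ is the fraction $F$ of a specified set of queries in which $v$ stayed in state 0. It uses either all $R$ repetitions of one configuration, or the first $R'$ repetitions of each of at least $\alpha\ell$ configurations. By (3), $\alpha\ell R'\ge R$. We use two estimation rules.

*Ratio rule.* Suppose a measurement $F$ uses a list $\mathcal S$ of configurations that all contain $u$, and their other members already have estimates. Set
$$\hat z_u=F\Big/\Big(\frac1{|\mathcal S|}\sum_{S\in\mathcal S}\ \prod_{w\in(S\cap N(v))\setminus\{u\}}\hat z_w\Big).$$

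*Bucket rule.* For a solvable bucket with $k'$ members, choose $k'$ of its bucket sets whose incidence matrix on these members is nonsingular. Measure the configuration in which each chosen set appears. From each $\ln F$, subtract $\ln\hat z_w$ for the members $w$ of the accompanying cell, if there is one. Solve the resulting linear system for the values $\ln\hat z_u$.

---

**Algorithm 1: TwoPassInferIC**

**Data:** Network $G$, the list of configurations, and values $\epsilon,\delta$.
**Result:** An estimate $\hat p_e$ for every edge $e$.

1. Query each main cell without an attached set $R'$ times. Query every other configuration $R$ times.
2. For each node $v$, perform Steps 3 to 5. If a required measurement is zero, output arbitrary values.
3. For $j=1,\dots,g$:
   - (a) Apply the bucket rule to every solvable bucket of group $j$.
   - (b) For each $u\in W_j\setminus U_j$, apply the ratio rule to an auxiliary cell that singles out $u$ in $W_j$.
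4. For $j=g,\dots,1$ and each $u\in U_j\setminus\{v\}$: if $(u,v)$ is deficient, apply the ratio rule to its repair set. Otherwise apply it to the configurations of its useful cells.
5. Output $\hat p_{(u,v)}=1-\hat z_u$ for each $u\in N(v)$.

---

**Theorem 4.3.** *Assume (2) and $\Delta\ge\Delta_0$. Every network with indegree at most $\Delta$, outdegree at most $D$ and at most $m$ edges has a nonadaptive, $t$-limited, $(\epsilon,\delta)$-correct algorithm that makes $O(B\lambda^{(1+\eta)\sigma})$ queries.*

**Proof.** First suppose $\sigma\ge\sigma_0$ for a sufficiently large constant $\sigma_0$, and use Algorithm 1.

*Each rule has the estimates it needs.* In Step 3(a), an accompanying cell avoids $U_{j-1}$, so its members were estimated in the previous iteration. In Step 3(b), the other members of the cell lie outside $W_j$ and were estimated in Step 3(a). In Step 4, the other members of a useful cell lie outside $U_j$ and were estimated in Step 3. The members of its attached set belong to group $j+1$, which is already complete.

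No configuration used for $v$ contains $v$. For cells, this is because $v\in U_j\subseteq W_j$ whenever $v\in V_j$. For bucket sets and repair sets it holds by definition. Each configuration used has at most $(1+\alpha)s$ members.

*The measurements are accurate.* The algorithm uses one measurement per edge, and these are selected without looking at the responses. Each averages at least $R$ independent bits with means at least $\lambda^{-(1+\alpha)s}$. By the Chernoff bound, its relative error exceeds $\xi/2$ with probability at most $\delta/m$. So with probability at least $1-\delta$, every measurement satisfies $|\ln F-\ln\mathbb E F|\le\xi$. Assume this from now on.

*Errors grow slowly.* Decoding at $v$ has $3g$ stages, namely Steps 3(a), 3(b) and 4 for each $j$. Each stage uses only estimates from earlier stages. Suppose these satisfy $|\ln\hat z_w-\ln z_w|\le x$, where $x\ge\xi$.

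The ratio rule then has logarithmic error at most $\xi+(1+\alpha)sx\le3sx$. In the bucket rule, each right-hand side has error at most $2sx$. By Cramer's rule, the inverse of a nonsingular 0–1 matrix of order $k'\le2k$ has entries of absolute value at most $(k'-1)!$. So the solution has error at most $2s(2k)!\,x$.

After all stages, the logarithmic error is at most $\Psi\xi=a\epsilon/2$. Hence
$$|\hat p_e-p_e|\le e^{a\epsilon/2}-1\le a\epsilon\le\epsilon p_e.$$

*Number of queries.* At most $gn_1r+3\alpha\Delta\le2\Delta$ configurations are assigned $R$ repetitions. Since $t\le\Delta\ln D\le\Delta R$, the total number of queries is at most
$$2\Delta R+tR'\le4\Delta R=O\big(B\,\Psi^2\lambda^{(1+\alpha)s}\big).$$
We have $\ln\Psi=O(\sqrt s\log s)=o(s)$ and $(1+\alpha)(1+\eta/2)<1+\eta$. So the total is $O(B\lambda^{(1+\eta)\sigma})$.

Finally, if $\sigma<\sigma_0$, use the smaller budget $t'=\lfloor\Delta\ln D/(\kappa\sigma_0^2)\rfloor$. For large $\Delta$ it satisfies (2), and its value of $\sigma$ lies in $[\sigma_0,2\sigma_0]$. The case already proved gives $O(B)$ queries. □

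## 5 FUTURE WORK

Our bounds are asymptotic, and we have not tried to make $\Delta_0$ or the implicit constants practical. Three ranges of parameters remain open.

The first is $t=\Delta+o(\Delta)$, where Theorem 3.4 still gives a lower bound by monotonicity but the conditioning of the linear systems may add a further cost. The second is outdegree superpolynomial in the indegree. Some restriction is necessary there: among more than $2^t$ sources, two lie in exactly the same configurations, so their edges to a common out-neighbor cannot be told apart. The third is the case of probabilities that tend to zero as the degree grows.
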